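# TWO SHARP WORST-CASE LOWER BOUNDS FOR SYSTEMATIC SAMPLING SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Monte Carlo approximations of Feynman-Kac formulae with $N$ particles, the classical selection methods add a variance of at most $1/N$ times the weighted second moment of the test function $f$, hence at most $\|f\|_\infty^2/N$, whatever the model. We determine by how much systematic sampling can violate these two bounds on average, when the initial particles are independent and offspring keep the order of their parents. At any fixed step $n\ge 11$, the worst variance over all models and all $|f|\le1$ has exact order $(\log N)/N$. The extremal models depend on $N$, as do the bounds on their potentials. At the first step, for potentials at most $R\ge2$ times their mean and outside an event of exponentially small probability, the worst variance over functions with unit second moment has exact order $N^{-3/4}$.

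*Keywords:* Feynman-Kac formulae, sequential Monte Carlo, systematic sampling, lower bounds.

2020 Mathematics Subject Classification: Primary 65C35. Secondary 60G42, 62D05.

## 1. Introduction

Consider a Markov chain $(X_k)_{k\ge0}$ on a space $E$, with initial law $\eta_0$ and kernels $(K_n)_{n\ge1}$, together with positive bounded measurable potentials $(g_n)_{n\ge1}$. These data will be called a *model*. They define the Feynman-Kac measures

$$
\eta_n(f)=\frac{\gamma_n(f)}{\gamma_n(1)},\qquad \gamma_n(f)=\mathbb E\Big[f(X_n)\prod_{k=1}^n g_k(X_{k-1})\Big].
$$

These measures are usually approximated by particles that undergo selection and mutation in turn [4, 5]. A popular selection method, which needs only one uniform variable per step, is systematic sampling [1, 2].

Its theory is less developed than that of its competitors. For particles arranged in an alternating pattern, its variance does not tend to zero [6, 9]; see also [10]. Douc, Cappé and Moulines [6] observed by simulation that a random permutation cures their example. For randomly ordered populations and small sampling fractions, the variance approximations of Hartley and Rao [11] also favour the method. Gerber, Chopin and Whiteley [10] proved consistency when the particles are sorted. Nearly constant potentials, with a fixed number of particles, are treated in [3]. For the related stratified method, a one-step central limit theorem is proved in [7].

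Gentil and Rémillard [9, Conjecture 3.1] conjectured that, for absolutely continuous kernels and initial law, the selection error tends to zero in mean square along an actual run. As evidence, they proved that the variance at the first step is of order $1/N$ when the random sum that normalizes the weights is replaced by a constant. This leads to two questions. Do the classical variance bounds, which fail for some configurations, hold on average? Is the replacement of the normalizing sum harmless?

We answer both in the negative. The counterexamples cited above prescribe the order of the particles, whereas ours start from independent particles.

- In the first example, which depends on $N$, the algorithm records about $\log N$ bits of information on its own sample, stores them in the normalizing sum, and uses them to align its errors. At the eleventh step, the variance for a function bounded by one is of order $(\log N)/N$. This cannot happen with deterministic normalization.
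- The second example has one step and two states, with weights depending on $N$. Its variance exceeds that of simple random sampling by a factor of order $N^{1/4}$.

We also show that neither example can be improved, the first among all models at a fixed step, the second among one-step models whose potential is at most a fixed multiple of its mean. The first of these upper bounds implies the conjecture of [9].

Section 2 describes the algorithm and Section 3 states the results. The examples are built in Section 4. The matching upper bounds are proved in the appendix.

## 2. Algorithm and selection methods

### 2.1. The particle system

The initial particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. At step $n\ge1$, set

$$
\bar g_n=\frac1N\sum_{i=1}^N g_n(\xi_{n-1}^i),\qquad w_n^i=\frac{g_n(\xi_{n-1}^i)}{\bar g_n}.
$$

(Selection) Particle $i$ is replaced by $M_n^i$ consecutive copies, where $M_n^i$ has conditional mean $w_n^i$. The copies are listed in the order of their parents.

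(Mutation) The copies move independently according to $K_n$. The resulting list is $\xi_n$.

As in [9], the error of the selection is measured by

$$
Y_n^N(f)=\frac1{\sqrt N}\sum_{i}(M_n^i-w_n^i)\,f(\xi_{n-1}^i).
$$

This variable is centred given the past. Hence the selection adds exactly $\mathbb E[Y_n^N(f)^2]/N$ to the mean square error of the weighted average of $f$.

### 2.2. Systematic sampling

Let $U_n$ be uniform on $[0,1)$ and independent of the past. Systematic sampling is defined by

$$
S_n^i=U_n+w_n^1+\dots+w_n^i,\qquad M_n^i=\lfloor S_n^i\rfloor-\lfloor S_n^{i-1}\rfloor .
$$

A string of consecutive particles of total weight $t$ thus has $\lfloor t\rfloor$ or $\lceil t\rceil$ offspring. With $\{s\}$ the fractional part and $\beta(s)=\{s\}-1/2$,

$$
M_n^i-w_n^i=\beta(S_n^{i-1})-\beta(S_n^i). \tag{1}
$$

### 2.3. Classical methods

Applied to $N$ particles, simple random (multinomial), binomial and Bernoulli sampling satisfy

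$$
\mathbb E\big[Y_n^N(f)^2\mid \xi_{n-1}\big]\le \frac1N\sum_{i=1}^N w_n^i f(\xi_{n-1}^i)^2\le\|f\|_\infty^2 , \tag{2}
$$

by direct computation. So do remainder and stratified sampling [6]. No constant in (2) depends on the model.

## 3. Properties and results for systematic sampling selection

From now on the selection is systematic. Write $e(s)=\exp(2\pi\mathrm i s)$ and, for a given step $n$,

$$
T_m(f)=\sum_i f(\xi_{n-1}^i)\big(e(mS_n^i)-e(mS_n^{i-1})\big).
$$

The modulus of $T_m(f)$ does not depend on $U_n$.

**Lemma 3.1.** *Given the first $n-1$ steps, the conditional mean of $Y_n^N(f)^2$ is*

$$
\frac1{2\pi^2N}\sum_{m\ge1}\frac{|T_m(f)|^2}{m^2}.
$$

*Proof.* Insert the Fourier series $\beta(s)=-\sum_{m\ne0}e(ms)/(2\pi\mathrm i m)$ in (1), and apply Parseval's identity in the variable $U_n$. ∎

The first result concerns the bound by $\|f\|_\infty^2$ in (2).

**Theorem 3.1.** *There are absolute constants $c,C,N_0>0$ with the following properties.*

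*(i) For all $n\ge11$ and $N\ge N_0$, there are a model, with $O(\log N)$ states and potentials in $[1/N,N]$, and a function $|f|\le1$, such that*
$$\mathbb E[Y_n^N(f)^2]\ge c\log N .$$

*(ii) For every model, all $n\ge1$, $N\ge2$ and $|f|\le1$,*
$$\mathbb E[Y_n^N(f)^2]\le Cn^3\log N .$$

**Remark 3.1.** Part (ii) implies Conjecture 3.1 of [9]. Moreover, for $n\ge11$, the criterion $a_N\mathbb E[Y_n^N(f)^2]/N\to0$ of [9, Theorem 2.2] holds uniformly over models and over $|f|\le 1$ if and only if $a_N=o(N/\log N)$. Absolute continuity does not help: one can replace each state in (i) by a unit interval, within which positions are always drawn uniformly.

The model in (i) depends on $N$. We do not claim that the logarithm is needed for a fixed model, or under a fixed bound on $\sup g_k/\inf g_k$, or that eleven steps are necessary.

The logarithm is caused by the random normalization.

**Proposition 3.1.** *Replace $\bar g_k$ by the constant $\eta_{k-1}(g_k)$ at every step, so that the population size becomes random, as in [9, Remark 3.3]. Then $\mathbb E[Y_n^N(f)^2]\le4n$ for every model and every $|f|\le1$.*

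The second result concerns the first inequality in (2), at the first step. Scale $g_1$ so that $\eta_0(g_1)=1$, and let $\mathcal A_N=\{\bar g_1\ge1/2\}$. If $g_1\le R$, Hoeffding's inequality gives $\mathbb P(\mathcal A_N^c)\le e^{-N/(2R^2)}$. By (2), the classical methods satisfy

$$
\mathbb E[Y_1^N(f)^2;\mathcal A_N]\le2\,\eta_0(g_1f^2).
$$

**Theorem 3.2.** *(i) For all large $N$, there are a two-state model depending on $N$, with $0<g_1<2$ and $\eta_0(g_1)=1$, and a function $f\neq0$, such that*
$$\mathbb E[Y_1^N(f)^2;\mathcal A_N]\ge c\,N^{1/4}\,\eta_0(g_1f^2),$$
*where $c>0$ is an absolute constant.*

*(ii) If $0<g_1\le R$ and $\eta_0(g_1)=1$, then for all $N$ and all measurable $f$,*
$$\mathbb E[Y_1^N(f)^2;\mathcal A_N]\le C_R\,N^{1/4}\,\eta_0(g_1f^2),$$
*where $C_R$ depends only on $R$.*

Here almost the same loss occurs in a single model.

**Corollary 3.1.** *Let $0<a_N=o(N^{1/4})$. There are a model with $0<g_1<2$ and $\eta_0(g_1)=1$, and a function with $\eta_0(g_1f^2)<\infty$, neither depending on $N$, such that*
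$$\limsup_{N\to\infty}\ a_N^{-1}\,\mathbb E[Y_1^N(f)^2;\mathcal A_N]=\infty .$$

**Remark 3.2.** In the corollary $\inf g_1=0$, which is outside the standing assumption of [9], and $f$ is unbounded. Both features are unavoidable, because Lemmas 3.1 and A.1 give $\mathbb E[Y_1^N(f)^2]\le3\,\eta_0(f^2)$.

## 4. The two examples

### 4.1. Description of the first model

We first explain the idea. Suppose that the particles carry independent signs $x$ and have weights $1+\varepsilon x$, and let $f=x$. Modulo one, $S^i$ is then a slow random walk, and $T_1(f)\approx2\pi\mathrm i\varepsilon\sum_ie(S^i)$. If $\varepsilon^2$ is a small multiple of $\kappa/N$, then $e(S^i)$ varies little along each of $\kappa$ consecutive blocks. Distant blocks point in unrelated directions, so the sum has order $N/\sqrt\kappa$. If all the blocks pointed into one half-plane, the sum would have order $N$, and the variance would be multiplied by $\kappa$.

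Steps 1 to 8 build the blocks. Step 9 records which blocks point the wrong way. Step 10 writes these bits into the binary digits of $\bar g_{10}$, and step 11 gives those blocks a half-turn.

All asymptotic notation below refers to $N\to\infty$. Set

$$
\kappa=\Big\lfloor\frac{\log_2N}{500}\Big\rfloor,\quad Q=2^{50\kappa},\quad L=Q^3,\quad B=\Big\lfloor\frac N{2\kappa}\Big\rfloor,\quad \varepsilon=\frac1{50\sqrt B}.
$$

Thus $Q\asymp N^{1/10}$. Let $\ell$ be the power of two in $(N/(2Q),N/Q]$.

An initial particle is *active* with probability $1/N$ and *idle* otherwise. Offspring inherit all the attributes of their parent. There are only three nontrivial mutations.

- At step 1, each active particle draws a uniform *label* $\lambda\in\{1,\dots,50\kappa\}$.
- At step 2, each active particle draws a uniform *role* in $\{\mathsf a,\mathsf b,\mathsf u,\mathsf s,\mathsf d\}$.
- At step 8, each particle with role $\mathsf s$ draws a uniform *sign* $x\in\{-1,1\}$.

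The potentials are given in the table, and every value not listed equals one. Steps 3 to 7 treat the five roles $\rho$ in turn, with $q_{\mathsf a}=q_{\mathsf b}=Q$ and $q_{\mathsf u}=q_{\mathsf s}=q_{\mathsf d}=1$.

| Step | Active particles | Idle particles |
|---|---|---|
| 1 | $\kappa$ | $\frac{N-\kappa}{N-1}$ |
| 2 | $5L$ | $\frac{N-5\kappa L}{N-\kappa}$ |
| 3–7 | $\rho$: $q_\rho/L$ | $1$ |
| 8 | $\mathsf u,\mathsf d$: $2^{-\lambda}\ell$; $\ \mathsf s$: $B-2Q-2^{1-\lambda}\ell$ | $\frac{N-\kappa B}{N-\kappa(2Q+3)}$ |
| 9 | $\mathsf a,\mathsf b$: $1/(2Q)$; $\ \mathsf s$: $1+\varepsilon x/Q$ | $1+\frac{\kappa(2Q-1)}{N-\kappa B}$ |
| 10 | $\mathsf a$: $1+2^{\lambda-1}QN/\ell$ | $1$ |
| 11 | $\mathsf u$: $1+1/Q$; $\ \mathsf d$: $1-1/Q$; $\ \mathsf s$: $1+\varepsilon x$ | $1$ |

There are $O(\kappa)$ states, and for large $N$ all the potentials lie in $[1/N,N]$. Let $f=x$ on signed particles and $f=0$ elsewhere. It suffices to prove Theorem 3.1(i) for $n=11$, since the model may be preceded by steps with constant potential and no mutation.

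We work on the event that exactly one initial particle is active, whose probability is at least $e^{-1}$. The active particles are then always consecutive. At step $n$, let $V_n$ be the fractional part of the value of $S_n$ just before the first active particle. It is uniform and independent of the past. If $G_i$ is the sum of $g_n$ over the first $i$ active particles, then, up to an integer not depending on $i$, the value of $S_n$ at the $i$th active particle is

$$
V_n+G_i/\bar g_n . \tag{3}
$$

### 4.2. The first eight steps

**Lemma 4.1.** *There is an event $\mathcal G_0$, determined by the first seven steps and of probability at least $e^{-1}50^{-5}-o(1)$, on which the active particles after step 8 form $\kappa$ consecutive blocks of length $B$.*

*All the particles of block $j$ have the same label $\lambda_j$. The block is obtained from the word $(\mathsf{ab})^Q$ by inserting three strings in its middle third, in this order: $2^{-\lambda_j}\ell$ letters $\mathsf u$, then $B-o(B)$ letters $\mathsf s$, then $2^{-\lambda_j}\ell$ letters $\mathsf d$.*

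*Given $\mathcal G_0$, the $\lambda_j$ are independent and uniform. Given these as well, so are the signs.*

*Proof.* One has $\bar g_1=\bar g_2=1$, and the active weights are integers. After step 2 there are therefore $\kappa$ consecutive families of $5L$ active particles, each family with its own label.

Assign the abscissa $i/(5L)$ to the $i$th active particle and to its descendants, so that family $j$ occupies $(j-1,j]$. Let $C_\rho(t)$ count the particles, after step 2, with role $\rho$ and abscissa at most $t$. By Kolmogorov's inequality, with probability $1-O(\kappa Q^2/L)=1-o(1)$,

$$
|C_\rho(t)/L-t|\le 1/(100Q)\qquad\text{for all }\rho\text{ and }0\le t\le\kappa. \tag{4}
$$

Consider the step $n\in\{3,\dots,7\}$ devoted to $\rho$. Suppose inductively that each of the earlier such steps has only deleted active particles of its own role, leaving the other active particles unchanged. Then $\bar g_n=1-O(\kappa L/N)$, so $G_i/\bar g_n=G_i+O(\kappa^2L^2/N)$. Since $G_i\in\mathbb Z/L$, the numbers (3) have the same integer parts as the $V_n+G_i$, except with probability $O(\kappa^2L^3/N)=o(1)$.

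In that case, active particles of the other roles have one offspring each, and those of role $\rho$ have at most one. The number of survivors of role $\rho$ with abscissa at most $t$ is $\lfloor V_n+q_\rho C_\rho(t)/L\rfloor$.

Put $u_\rho=1-V_n$. Require that $u_{\mathsf a},u_{\mathsf b},u_{\mathsf u},u_{\mathsf s},u_{\mathsf d}$ be within $1/100$ of $\frac14,\frac34,\frac25,\frac12,\frac35$ respectively. This has probability $50^{-5}$. Let $\mathcal G_0$ be the intersection of all the events above. On $\mathcal G_0$, by (4), the abscissae of the survivors of role $\rho$ are within $1/(100Q)$ of

$$
(k+u_\rho)/q_\rho,\qquad 0\le k<q_\rho\kappa .
$$

Each family has therefore become $(\mathsf{ab})^Q$, with single letters $\mathsf u,\mathsf s,\mathsf d$ inserted in this order in the middle third. It follows that $\bar g_8=1$. The active weights at step 8 are integers, which gives the stated blocks. The last assertion holds because $g_1,\dots,g_7$ do not involve the labels. ∎

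### 4.3. The last three steps

We now prove Theorem 3.1(i). Condition on

$$
\mathcal G=\mathcal G_0\cap\{3/4\le V_9<7/8\},
$$

whose probability is bounded below. Since $8$ divides $Q$, the variable $\{QV_9\}$ is uniform and independent of the labels and signs.

Number the active particles after step 8 from $1$ to $\kappa B$. Let $Z_i$ be the sum of the signs among the first $i$ of them, and set

$$
Z=Z_{\kappa B},\qquad H_i=\varepsilon\,(Z_i-iZ/N),\qquad H^{(j)}=H_{(j-1)B}.
$$

For $i$ in block $j$, put $k=i-(j-1)B$. The variance of $H_i-H^{(j)}$ is at most $\varepsilon^2k(1-k/N)$, so

$$
\mathbb E\big[\,|H_i-H^{(j)}|\ \big|\ \mathcal G\big]\le\varepsilon\sqrt B=1/50. \tag{5}
$$

By Kolmogorov's inequality, the bound

$$
\max_i|\varepsilon Z_i|\le\kappa \tag{6}
$$

holds with conditional probability $1-O(1/\kappa)$. Assume (6) for now. The error terms that follow are then uniform.

**Step 9.** The table gives $N\bar g_9=N+\varepsilon Z/Q$. If $\nu_i$ counts the letters $\mathsf a,\mathsf b$ among the first $i$ active particles, then

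$$
G_i=i-\nu_i+\frac{\nu_i}{2Q}+\frac{\varepsilon Z_i}{Q},\qquad \frac{G_i}{N\bar g_9}=\frac iN+O\Big(\frac{\kappa Q}N\Big).
$$

Since $G_i/\bar g_9=G_i-(\varepsilon Z/Q)\,G_i/(N\bar g_9)$, the quantity (3) equals

$$
i-\nu_i+V_9+\frac{\nu_i}{2Q}+\frac{H_i+o(1)}Q. \tag{7}
$$

The last term is $o(1)$ by (6). Within block $j$, write $\nu_i=2Q(j-1)+\nu$ with $0\le\nu\le2Q$.

When $\nu\ge2Q/3$, the number $V_9+\nu/(2Q)$ lies in $[13/12,15/8]$, away from the integers. So every letter $\mathsf u,\mathsf s,\mathsf d$ has exactly one offspring, and the letters $\mathsf a,\mathsf b$ in this part have none.

The earlier part of the block contains only letters $\mathsf a,\mathsf b$. There $H_i=H^{(j)}+o(1)$, and (7) crosses exactly one integer. The rank $\nu$ of the only survivor satisfies

$$
-o(1)\le QV_9+H^{(j)}+\nu/2-Q\le 1/2+o(1).
$$

Let $r_j=1$ if this survivor is an $\mathsf a$, that is, if $\nu$ is odd, and let $r_j=0$ otherwise. Then

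$$
\sin2\pi\big(QV_9+H^{(j)}+r_j/2\big)\ge\big|\sin2\pi(QV_9+H^{(j)})\big|-o(1). \tag{8}
$$

**Step 10.** Here $\bar g_{10}=1+\theta/N$, where

$$
\theta=\frac{QN}\ell\sum_{k=1}^\kappa r_k2^{\lambda_k-1}\le\kappa Q^3 .
$$

The letters $\mathsf a$ have at most $\theta+2\kappa$ offspring in all, and every other particle has at most one. Hence at most $\theta+2\kappa=o(1/\varepsilon)$ particles die.

Since $\theta^2=o(N)$, the $\mathsf u$-string and the $\mathsf d$-string of block $j$ each end with length

$$
2^{-\lambda_j}\ell/\bar g_{10}+O(1)=2^{-\lambda_j}\ell\,(1-\theta/N)+O(1).
$$

Let $P_j$ be the new length of the $\mathsf u$-string. The number $2^{-\lambda_j}\ell/Q$ is an integer, so modulo one

$$
\frac{P_j}Q\equiv-\sum_kr_k2^{\lambda_k-\lambda_j-1}+o(1)\equiv\frac{r_j}2-\chi_j'+o(1), \tag{9}
$$

where

$$
0\le\chi_j'\le\chi_j:=\sum_{k\ne j:\ \lambda_k\le\lambda_j}2^{\lambda_k-\lambda_j-1},\qquad
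\mathbb E[\chi_j\mid\mathcal G]\le\frac{\kappa}{50\kappa}\sum_{d\ge0}2^{-d-1}=\frac1{50}. \tag{10}
$$

**Step 11.** The terms $\pm1/Q$ in the potentials of a complete block add up to $O(1/Q)$. The deaths at step 10 change each $\varepsilon Z_i$ by $o(1)$. Consequently

$$
N\bar g_{11}=N+\varepsilon Z+o(1).
$$

Take a surviving signed particle of block $j$. Let $i$ be its number after step 8, and let $i'=i+O(\kappa Q^3)$ be its current number among the active particles. It comes after the $\mathsf u$-string of its block and before the $\mathsf d$-string, so

$$
G_{i'}=i'+\varepsilon Z_i+P_j/Q+o(1),\qquad \frac{G_{i'}}{N\bar g_{11}}=\frac iN+o(1/\kappa).
$$

By (3) and (9), the value $S$ of $S_{11}$ at this particle satisfies

$$
S\equiv V_{11}+H_i+r_j/2-\chi_j'+o(1)\pmod 1 .
$$

Its weight is $w=1+\varepsilon x+O(\kappa/N)$. Its contribution to $T_1(f)$ is therefore

$$
x\,e(S)\big(1-e(-w)\big)=2\pi\mathrm i\varepsilon\,\big(e(S)+o(1)\big).
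$$

Sum these contributions, multiply by $e(QV_9-V_{11})/(2\pi\mathrm i\varepsilon)$ and take the imaginary part. Using (8), we obtain

$$
\frac{|T_1(f)|}{2\pi\varepsilon}\ge\sum_{j=1}^\kappa\ \sum_{i=(j-1)B+1}^{jB}\Big(\big|\sin2\pi(QV_9+H^{(j)})\big|-2\pi|H_i-H^{(j)}|-2\pi\chi_j\Big)-o(N).
$$

Here the sum has been extended to the $o(N)$ indices that are unsigned or have died. This is allowed because each term is at most one.

For the same reason, the event on which (6) fails costs only $o(N)$ when expectations are taken. By (5), (10) and the uniformity of $\{QV_9\}$,

$$
\mathbb E\big[\,|T_1(f)|\ \big|\ \mathcal G\big]\ge2\pi\varepsilon\Big(\frac2\pi-\frac{4\pi}{50}-o(1)\Big)\frac N2\ge\varepsilon N
$$

for large $N$. Lemma 3.1 and Jensen's inequality now give

$$
\mathbb E[Y_{11}^N(f)^2]\ge\mathbb P(\mathcal G)\,\frac{\varepsilon^2N}{2\pi^2}\ge\frac{\mathbb P(\mathcal G)}{2500\pi^2}\,\kappa .
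$$

This proves Theorem 3.1(i). ∎

### 4.4. The second model

Only the first step is involved, so we write $g=g_1$ and drop the time index.

**Lemma 4.2.** *For each integer $m\ge1$ and each $p\in(0,1]$, there are $c(m,p)>0$ and $N_0(m,p)$ with the following property. Let $N\ge N_0(m,p)$ and $\delta=N^{-1/4}$. Suppose that $0<g<2$ and $\eta_0(g)=1$. Suppose also that, under $\eta_0$, the potential $g$ takes each of the values $\delta$ and $2-\delta$ with probability $p/2$, and otherwise lies within $1/N$ of $\mathbb Z/m$. Then $f=1_{\{g=\delta\}}$ satisfies*
$$\mathbb E[Y_1^N(f)^2;\mathcal A_N]\ge c(m,p).$$

*Proof.* Let $\mathcal B=\{|\bar g-1|\le1/(1000m\sqrt N)\}\subset\mathcal A_N$, and put $\Sigma=\sum_if(\xi^i)e(mS^i)$. On $\mathcal B$, for large $N$,

$$
|T_m(f)|=|1-e(-m\delta/\bar g)|\,|\Sigma|\ge m\delta\,|\Sigma|. \tag{11}
$$

Cut the sample into consecutive pairs of blocks, each block of length $b=\lfloor\sqrt N\rfloor$, leaving a remainder shorter than $2b$. For a block with indices $k+1,\dots,k+b$, set

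$$
\phi=m(S^{k+b}-S^k),\qquad A=\sum_{i=k+1}^{k+b}f(\xi^i)\,e\big(m(S^i-S^k)\big).
$$

Exchanging the two blocks of a pair changes neither $\bar g$ nor the terms of $\Sigma$ outside the pair. It changes $\Sigma$ by a quantity of modulus

$$
\Delta=\big|A_1(1-e(\phi_2))-A_2(1-e(\phi_1))\big|,
$$

where the subscripts refer to the two blocks. Perform these exchanges according to independent fair coins. This preserves the law of the sample. Computing the variance of $\Sigma$ with respect to the coins gives

$$
\mathbb E[|\Sigma|^2;\mathcal B]\ge\tfrac14\lfloor N/(2b)\rfloor\ \mathbb E[\Delta^2;\mathcal B], \tag{12}
$$

where $\Delta$ now refers to the first pair.

Let $x_i$ be $1$ if $g(\xi^i)=\delta$, be $-1$ if $g(\xi^i)=2-\delta$, and be $0$ otherwise. Modulo one, $mw^i$ differs from $m\delta x_i$ by at most $m/N+2m|1/\bar g-1|$. On $\mathcal B$, these errors total at most $1/100$ over a block. Consider the following events.

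(a) $|m\delta(x_1+\dots+x_k)|\le1/100$ for all $k\le b$, and $|m\delta(x_{b+1}+\dots+x_{2b})-1/2|\le1/100$.

(b) Each of the first two blocks has between $pb/4$ and $pb$ particles with $f=1$, and $|\sum_{i\le2b}(g(\xi^i)-1)|\le N^{1/3}$.

(c) $|\sum_{i>2b}(g(\xi^i)-1)|\le\sqrt N/(2000m)$.

Since $\delta^2b\to1$, Donsker's theorem shows that the probability of (a) has a positive limit. That of (b) tends to one by Chebyshev's inequality. Event (c) is independent of both. Its probability is bounded below by the Berry–Esseen theorem, because $p/4\le\operatorname{Var}(g)\le1$. These estimates depend only on $m$ and $p$.

When (a), (b) and (c) occur, so does $\mathcal B$, and

$$
|A_1|\ge\tfrac14pb\cos\tfrac\pi{25},\quad |1-e(\phi_2)|\ge2\cos\tfrac\pi{50},\quad |A_2|\le pb,\quad|1-e(\phi_1)|\le\tfrac\pi{25}.
$$

Hence $\Delta\ge pb/3$. The right side of (12) is thus at least a constant times $N^{3/2}$. As $\delta^2N^{3/2}=N$, the result follows from (11) and Lemma 3.1. ∎

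*Proof of Theorem 3.2(i).* Take $m=p=1$ in Lemma 4.2, and note that $\eta_0(gf^2)=N^{-1/4}/2$. ∎

*Proof of Corollary 3.1.* Let $q_0=1$, and choose inductively powers of two $q_k>q_{k-1}^4$ so large that $N_k=q_k^4$ satisfies

$$
N_k\ge N_0(q_{k-1},2^{-k}),\qquad c(q_{k-1},2^{-k})\,N_k^{1/4}\ge k\,a_{N_k}.
$$

Let $g$ take each of the values $1/q_k$ and $2-1/q_k$ with probability $2^{-k-1}$, for $k\ge1$. Lemma 4.2 applies with $N=N_k$, $m=q_{k-1}$ and $p=2^{-k}$.

By Theorem 3.2(ii), each map $f\mapsto a_N^{-1/2}Y_1^N(f)1_{\mathcal A_N}$ is a bounded operator from $L^2(g\,d\eta_0)$ to $L^2(\mathbb P)$. For $N=N_k$ its squared norm is at least $k$. The Banach–Steinhaus theorem provides the required $f$. ∎

**Remark 4.1.** Suppose that $\bar g$ is replaced by the constant $1$. Then $\mathcal B$ is no longer needed, and the proof for $m=p=1$ works with $\delta=N^{-1/2}$ and $b=\lfloor N/2\rfloor$. It yields a loss of order at least $N^{1/2}$. Deterministic normalization therefore underestimates the worst case in Theorem 3.1 and overestimates it in Theorem 3.2.

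## Appendix A. Matching upper bounds

### A.1. Bounded functions

The proof splits the error into a forward and a backward sum, an idea due to Lyons and Zheng [12]. Here it is applied along the genealogical forest. The first two steps hold for both normalizations.

**Decomposition.** Let $|f|\le1$ and $f_k=K_{k+1}\cdots K_{n-1}f$ for $0\le k\le n-1$. For a particle $v$ of generation $k$, with state $x_v$ and parent $v'$, put

$$
D_v=f_k(x_v)-f_{k-1}(x_{v'}),
$$

where the last term means $\eta_0(f_0)$ if $k=0$. Let $i_v$ be the number of particles of generation $n-1$ that descend from particles preceding $v$ in its generation. Let $j_v$ be $i_v$ plus the number that descend from $v$, a particle being counted as its own descendant.

Expand $f(\xi^i_{n-1})$ along the ancestral line and use (1). The sums telescope, and

$$
\sqrt N\,Y_n^N(f)=A-A'+r,\qquad A=\sum_vD_v\,\beta(S_n^{i_v}),\quad A'=\sum_vD_v\,\beta(S_n^{j_v}). \tag{13}
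$$

Here $v$ ranges over generations $0,\dots,n-1$. The remainder is $r=\eta_0(f_0)(\beta(S_n^0)-\beta(S_n^{\rm last}))$, so $|r|\le1$.

**Reversal.** List every generation backwards, and replace $U_k$ by $\{-S_k^{\rm last}\}$. This variable is again uniform and independent of the past. The new partial sums are the numbers $-S_k^i$, shifted by a common integer. Almost surely none of them is an integer, so each particle keeps its number of offspring. The reversed run therefore has the same law as the original. Since $\beta(-s)=-\beta(s)$ off the integers, $-A'$ has the law of $A$. It remains to bound $\mathbb E[A^2]$.

**Weights known in advance.** Attach a state $x_v$ to every word $v$ of positive integers of length at most $n$. Words of length one get independent states of law $\eta_0$. The one-letter extensions of a word $v$ of length $k$ get conditionally independent states of law $K_k(x_v,\cdot)$. Realize the algorithm by starting from the words $1,\dots,N$, and by replacing a particle with $M$ offspring by its first $M$ extensions.

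Suppose that the weight of a particle at step $k$ is a prescribed function $h_k$ of its state. Reveal $U_1,\dots,U_n$, and then visit the particles in lexicographic (depth-first) order. The number of offspring of a visited particle depends only on the states already seen. So do the identity of the next particle $v$ and the value $S_n^{i_v}$, while $D_v$ has conditional mean zero and conditional variance at most one. The partial sums of $A$ therefore form a martingale, with increments bounded by one and conditional variances at most $1/4$.

The same is true if the states on some fixed ancestral lines are revealed at the start, provided that the terms on those lines are omitted from $A$. The functions $h_k$ may then depend on the revealed states.

*Proof of Proposition 3.1.* Here $h_k=g_k/\eta_{k-1}(g_k)$. By induction, generation $k$ has mean measure $N\eta_k$, hence mean size $N$. Thus $\mathbb E[A^2]\le nN/4$. By (13) and reversal,
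$$N\,\mathbb E[Y_n^N(f)^2]\le(1+\sqrt{nN})^2\le4nN.\qquad∎$$

*Proof of Theorem 3.1(ii).* Consider parameters $\tau=(v_k,\rho_k)_{k\le n}$, with $v_k\in\{1,\dots,N\}^k$ and $\rho_k\in N^{-3}\mathbb Z\cap[1,N]$. There are at most $N^{5n^2}$ of them. For each $\tau$, run the algorithm on the same states and uniform variables, with the unnormalized weights

$$
h_k(x)=\rho_k\min\{1,\ g_k(x)/g_k(x_{v_k})\}.
$$

Let $A_\tau$ be the corresponding sum $A$, restricted to the first $nN$ particles visited, with the ancestral lines of $v_1,\dots,v_n$ omitted. Azuma's inequality gives $\mathbb P(|A_\tau|>t)\le2e^{-t^2/(2nN)}$. A union bound yields

$$
\mathbb E\big[\max_\tau A_\tau^2\big]\le Cn^3N\log N .
$$

In the true run, let $v_k$ be a particle of largest weight at step $k$. Let $\rho_k$ be that weight, rounded down to a multiple of $N^{-3}$. On the true generation $k-1$, the partial sums of $h_k$ and of $w_k$ then differ by at most $N^{-2}$.

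Except with probability at most $4n/N$, no $S_k^i$ with $k\le n$ is within $N^{-2}$ of an integer. In that case, by induction on $k$, the two runs have the same particles, and their values of $\beta$ differ by at most $N^{-2}$. Hence

$$
|A|\le\max_\tau|A_\tau|+\min(n^2,nN)+2n/N .
$$

On the exceptional event, $|A|\le nN$. Since $\min(n^2,nN)^2\le n^3N$, we obtain $\mathbb E[A^2]\le C'n^3N\log N$. Now apply (13) and reversal. ∎

### A.2. Square-integrable functions

Here $n=1$. Write $g=g_1$, $\eta=\eta_0$ and $f_i=f(\xi_0^i)$.

**Lemma A.1.** *For every model and every $m\ge1$, $\ \mathbb E|T_m(f)|^2\le36N\eta(f^2)$.*

*Proof.* Since $T_m(1)=0$, we may assume that $\eta(f)=0$. Reveal $U_1$ and the unordered sample, and then the particles from left to right. The variable $S^{i-1}$ is known before particle $i$ is seen. The conditional mean of $f_i$ is then $\mu_i=(f_i+\dots+f_N)/(N-i+1)$. By orthogonality of martingale increments and Minkowski's inequality,

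$$
\Big\|\sum_if_i\,e(mS^{i-1})\Big\|_2\le\sqrt{N\eta(f^2)}+\sum_i\|\mu_i\|_2\le3\sqrt{N\eta(f^2)} .
$$

The sum involving $e(mS^i)$ is treated in the same way, from right to left. ∎

Assume from now on that $N\ge2$, $g\le R$ and $\eta(g)=1$. Constants $C$ depend only on $R$. Let $G_i=\sum_{j\le i}g(\xi_0^j)$. Let $F$ equal $f_i$ on $(G_{i-1},G_i]$ and vanish outside $(0,G_N]$. Put

$$
\widehat F(y)=\int F(t)e(yt)\,dt,\qquad \varphi_m(f)=\frac1N\,\mathbb E\big[|\widehat F(m/\bar g)|^2;\mathcal A_N\big].
$$

Since $|T_m(f)|=2\pi(m/\bar g)|\widehat F(m/\bar g)|$, Lemmas 3.1 and A.1 give

$$
\mathbb E[Y_1^N(f)^2;\mathcal A_N]\le8\sum_{m\ge1}\varphi_m(f),\qquad\varphi_m(f)\le\frac{R^2\eta(f^2)}{m^2}. \tag{14}
$$

For particles of small weight, a better estimate comes from the fluctuations of $\bar g$. We use the Sobolev argument from Gallagher's proof of the large sieve [8] and a majorant argument as in [13, Chapter 7].

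We also use Nagaev's inequality [14]. For $k$ independent copies of a centred variable $\zeta$ with variance $\sigma^2>0$, the distribution function of the standardized sum differs from the standard normal one, at $x$, by at most an absolute constant times
$$\mathbb E|\zeta|^3\,\sigma^{-3}k^{-1/2}(1+|x|)^{-3}.$$

**Lemma A.2.** *If $f$ vanishes on $\{g>1/2\}$, then for every integer $M\ge1$,*
$$\sum_{M\le m<2M}\varphi_m(f)\le CM\sqrt N\,\eta(g^2f^2).$$

*Proof.* Set $a=\eta(g^2f^2)$, $p=\eta(g\le1/2)$ and $s^2=N\operatorname{Var}_\eta(g)\ge Np/4$. By the Cauchy–Schwarz inequality, $\eta(g|f|)^2\le pa$. Bounding $|\widehat F|$ by $\int|F|$ therefore gives

$$
\varphi_m(f)\le(1+Np)\,a,\qquad m\in\mathbb Z. \tag{15}
$$

We first show that

$$
\varphi_m(f)\le C(m+\sqrt N)\,a,\qquad m\ge1. \tag{16}
$$

If $s\le1$, this follows from (15), so let $s>1$. Split the sample into two consecutive halves, each of size at least $N/3$. It suffices to treat the part of $F$ coming from one half. In the proof of (16), $F$ denotes that part, translated to start at zero. The translation does not affect $|\widehat F|$.

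Condition on this half, and let $\mu$ be the conditional mean of $G_N$. For $k\in\mathbb Z$, put

$$
I_k=[\mu+ks,\ \mu+(k+1)s]\cap[N/2,RN].
$$

On $[N/2,RN]$, the derivative of $t\mapsto mN/t$ has modulus between $m/(R^2N)$ and $4m/N$. The image of $I_k$ can thus be covered by consecutive cells of length $1/N$, all inside an interval $W_k$ of length $\omega=5ms/N$. Each cell corresponds to a subinterval of $I_k$ of length at most $R^2$. By Nagaev's inequality applied to the other half, $G_N$ falls in this subinterval with conditional probability at most $Cs^{-1}(1+|k|)^{-3}$.

On a cell $J$,

$$
\sup_J|\widehat F|^2\le N\int_J\big(2|\widehat F|^2+|\widehat F'/N|^2\big).
$$

Let $y_k$ be the centre of $W_k$. The function $\frac{\pi^2}4\big(\frac{\sin z}{z}\big)^2$, with $z=\pi(y-y_k)/\omega$, is at least one on $W_k$. Its Fourier transform has modulus $\frac{\pi^2}4\omega(1-\omega|t|)_+$. Therefore

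$$
\int_{W_k}|\widehat F|^2\le C\omega\,\Gamma,\qquad \Gamma=\iint_{|t-t'|\le1/\omega}|F(t)F(t')|\,dt\,dt'.
$$

The same bound holds for $\widehat F'/N$, because $F$ is supported in $[0,RN]$. Summing over cells and over $k$, we get

$$
\mathbb E\big[|\widehat F(m/\bar g)|^2;\mathcal A_N\big]\le C(N/s)\,\omega\,\mathbb E[\Gamma].
$$

The gap between the intervals of particles $i<j$ is independent of these two particles, and it has the law of $G_{j-i-1}$. Wald's identity gives $\sum_{d\ge0}\mathbb P(G_d\le t)\le t+R$. Hence

$$
\mathbb E[\Gamma]\le Na\big(1+2p(1/\omega+R)\big).
$$

It follows that $\varphi_m(f)\le C(N/s)(\omega+p)\,a$. Since $N\omega/s=5m$ and $Np/s\le2\sqrt N$, this proves (16).

Inequality (16) gives the lemma for $M\le\sqrt N$. For larger $M$, let $h=\lceil\sqrt N\rceil$, and let $\mathcal K(t)=\sum_{|k|<2h}(1-|k|/2h)e(kt)\ge0$ be the Fejér kernel. With $F$ again built from the whole sample, for any integer $m_0$,

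$$
\sum_{|k|<2h}\Big(1-\frac{|k|}{2h}\Big)\Big|\widehat F\Big(\frac{m_0+k}{\bar g}\Big)\Big|^2=\iint F(t)F(t')\,e\Big(\frac{m_0(t-t')}{\bar g}\Big)\,\mathcal K\Big(\frac{t-t'}{\bar g}\Big)dt\,dt'.
$$

The right side can only increase if $F$ is replaced by $|F|$ and $m_0$ by $0$. Using (15) for $k=0$, and (16) with $\varphi_{-k}=\varphi_k$ otherwise,

$$
\sum_{|k|\le h}\varphi_{m_0+k}(f)\le2\sum_{|k|<2h}\varphi_k(|f|)\le CNa .
$$

The range $[M,2M)$ is covered by at most $2M/\sqrt N$ such windows. ∎

*Proof of Theorem 3.2(ii).* The case $N=1$ is trivial. Put $z=2N^{1/4}g$. For $M=1,2,4,\dots$, split $f$ according to whether $Mz>1$ or $Mz\le1$. Apply (14) to the first part and Lemma A.2 to the second. This gives

$$
\sum_{M\le m<2M}\varphi_m(f)\le C\,\eta\Big(f^2\big[M^{-1}1_{\{Mz>1\}}+Mz^21_{\{Mz\le1\}}\big]\Big).
$$

The sum of the brackets over $M$ is at most $4z$. The first inequality in (14) completes the proof. ∎
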